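\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Nup}{N^{\uparrow}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eman}{\mathsf{e}^r_{\mathrm{man}}}
\newcommand{\erbm}{\mathsf{e}^r_{\mathrm{rbm}}}
\newcommand{\ework}{\mathsf{e}^r_{\mathrm{work}}}

\title{The accuracy of the diffusion approximation of the\\ Multiclass Processor Sharing queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives matching lower and upper bounds on the uniform error in the diffusion approximation of a multiclass processor-sharing queue with feedback. The queue starts empty, its service laws and routing do not depend on the scaling parameter $r$, and its interarrival times have moments of all orders. If some class with exogenous arrivals has random service times, no coupling with the limit has an error of smaller order than $\sqrt{\log r/r}$. This order is attained when the service times have a finite moment of order greater than three. The threshold is sharp: for Poisson arrivals and service times with tail index $q\in(2,3)$, the best error is $r^{-(q-2)/(q-1)+o(1)}$. For $q\in(2,4)$, state space collapse onto the workload has the larger error $r^{-(q-2)/q+o(1)}$, and the queue converges strictly faster than its own workload.
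\end{abstract}

\section{Introduction}

A Multiclass Processor Sharing (MPS) queue has one server, which divides its capacity equally among the jobs present. Each job belongs to one of $K$ classes. At the end of a service it either leaves or starts a new service in a class chosen according to a routing matrix. In heavy traffic, the state of this queue is close to a fixed vector of measures multiplied by a reflected Brownian motion. We ask how close it can be, and how many moments the service times need for the best accuracy to be reached.

\subsection{Literature and contribution}

Gromoll, Puha and Williams \cite{GPW} obtained the measure-valued fluid limit of the critical $GI/GI/1$ processor-sharing queue. Puha and Williams \cite{PW} bounded the speed at which fluid solutions approach the invariant states. Gromoll \cite{Gromoll} then proved the diffusion approximation, using the state space collapse method of Bramson \cite{Bramson} and Williams \cite{Williams}. For the MPS queue, the fluid limit is due to Ben Tahar and Jean-Marie \cite{BJ}, and the diffusion approximation
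\begin{equation}\label{eq:source}
\widehat\mu^r(\cdot)\Rightarrow\Delta^\nu W^*(\cdot)
\end{equation}
to Ghazali, Ben Tahar and Ezzidani \cite[Theorem 3.1]{GBE}. Here $\widehat\mu^r$ is the diffusion-scaled state descriptor, $W^*$ is the limit of the scaled workload $\widehat W^r$, and $\Delta^\nu$ is a linear lifting map. Both \cite{Gromoll} and \cite{GBE} assume more than four moments for the service times, and neither gives a rate of convergence.

Lambert, Simatos and Zwart \cite{LSZ} showed that two moments are enough for the weak convergence of the queue length when there is one class and arrivals are Poisson. They use local times of compound Poisson processes, for which Khoshnevisan \cite{Kh} had obtained rates under a fourth moment. Loeser \cite{Loeser} recently identified the fluctuations of an overloaded multiclass processor-sharing queue with reneging around its fluid limit. That result concerns the fluid time scale. Strong approximations are classical for head-of-the-line disciplines \cite{ChenShen,Glynn}. We know of no earlier rate for \eqref{eq:source} with general service times, even when $K=1$.

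We find the best possible accuracy in \eqref{eq:source} and the role of the moment assumption. There are three thresholds. Beyond two moments, the state lies within order $\sqrt{\log r/r}$ of the invariant manifold. Beyond three, it can be coupled with the limit to that accuracy. Beyond four, it lies that close to $\Delta^\nu\widehat W^r$. Our lower bounds show that the order $\sqrt{\log r/r}$ and the thresholds three and four cannot be improved.

We work with an empty initial state, fixed service laws and routing, and interarrival times with all moments. In these respects our setting is narrower than that of \cite{GBE}.

\subsection{Methodology and results}

Suppose that the service times have tail index $q>2$, that arrivals are Poisson, and that some class with exogenous arrivals has random service times. Theorems \ref{thm:upper} and \ref{thm:lower} then show that each of the following uniform distances is $r^{-s+o(1)}$, with the exponent $s$ indicated.
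\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lc}
\hline
Distance from $\widehat\mu^r$ to & Exponent $s$\\ \hline
the invariant manifold & $\frac12$\\
the limit $\Delta^\nu W^*$, under the best coupling & $\min\{\frac12,\frac{q-2}{q-1}\}$\\
the lifted workload $\Delta^\nu\widehat W^r$ & $\min\{\frac12,\frac{q-2}{q}\}$\\ \hline
\end{tabular}
\end{center}
Poisson arrivals are needed only for the lower bound in the second line when $q<3$.

The proof has three steps. First, we show that the state collapses onto the workload of the jobs of size at most $L$, with an error that depends explicitly on $L$. A renewal equation turns this error into a martingale plus small terms. The step relies on the link between processor sharing and Crump--Mode--Jagers processes \cite{Gri,LSZ}. The renewal equation is that of \cite{GPW,PW}, and centering a characteristic by means of it is a device from the fluctuation theory of such processes (see \cite{IKM}). Martingale decompositions of renewal input are also used in \cite{Loeser}.

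Second, we treat the jobs larger than $L$. Such a job makes the workload jump, but it affects the other jobs only through a drift equal to the reciprocal of the queue length. When $L$ is slightly above $r^{1/(q-1)}$, this drift has vanishing energy, and Girsanov's theorem absorbs it into the Brownian motion.

Third, we show that large jobs cannot be hidden at any finer scale. Up to time $r^2$, about $rz^{1-q}$ jobs of size $z$ arrive while the queue length is of order $z$. As long as such a job is present, the queue behaves like a Bessel process of dimension two. It can then oscillate many more times within one busy period than a reflected Brownian motion does within one excursion. This yields the lower bound $r^{1/(q-1)-o(1)}$ on the unscaled error.

\subsection{Organization of the paper}

Section \ref{sec:model} describes the model. Section \ref{sec:results} gives the heavy traffic conditions and the two main theorems. Section \ref{sec:proofs} derives them from a quantitative state space collapse, Theorem \ref{thm:ssc}, whose proof occupies Appendix \ref{app}.

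\subsection{Notations}

The set of classes is $\mathcal K=\{1,\dots,K\}$. For a vector $\xi$ of finite signed measures on $(0,\infty)$, we set
\[
|\xi|=\max_{k\in\mathcal K}\,\sup_{x\ge0}|\xi_k((x,\infty))|.
\]
For a real or measure-valued path, $\|x\|_t=\sup_{s\le t}|x(s)|$. The symbols $\|\cdot\|_{L^1}$, $\|\cdot\|_{L^\infty}$ and $\TV$ denote the usual norms and the total variation of a function on $\mathbb R_+$.

For a real path with $x(0)=0$, the reflection map is $\Phi(x)(t)=x(t)-\inf_{s\le t}x(s)$. It is $2$-Lipschitz for $\|\cdot\|_t$, and it at most doubles the oscillation over any interval. Also, $\Phi(x+y)\ge\Phi(x)$ when $y$ is nondecreasing.

Limits are taken as $r\to\infty$, and inequalities are asserted for large $r$. The positive constants $c$ and $C$ may change from line to line and do not depend on $r$. We write $X_r=O_P(x_r)$ if $X_r/x_r$ is tight, and ``w.h.p.'' for ``with probability tending to one''.

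\section{The Multiclass Queueing Model}\label{sec:model}

\subsection{Primitive data and initial conditions}

Let $\mathcal A\subset\mathcal K$ be the set of classes with exogenous arrivals. For $l\in\mathcal A$, let $u_l(i)$, $i\ge1$, be i.i.d.\ and strictly positive, with mean $1/\alpha_l$ and variance $a_l$. Put $\alpha_l=0$ for $l\notin\mathcal A$. Given a parameter $\rho>0$, the job $j=(l,i)$ enters class $l$ at time
\[
U_j=(u_l(1)+\dots+u_l(i))/\rho .
\]
We denote by $E_l(t)$ the number of such arrivals by time $t$. The system is empty at time $0$.

Service times in class $k$ have law $\nu_k$ on $(0,\infty)$, with mean $\beta_k$. The routing matrix $P$ has spectral radius less than one. We set $\lambda=(\mathrm{Id}-P')^{-1}\alpha$, where the prime denotes transposition. Classes that are never visited are discarded, so that every $\lambda_k$ is positive. Interarrival times, service times and routing decisions are mutually independent.

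We attach to job $j$ its \emph{route} $\omega_j$, that is, the list of the classes it visits and of the corresponding service times. Sampling routes on arrival does not change the law of the model of \cite{GBE}. The routes of the jobs entering in class $l$ are i.i.d.\ with a law $\Pi_l$, and we put $\Pi=\sum_{l\in\mathcal A}\alpha_l\Pi_l$. The \emph{size} $V(\omega)$ of a route is the sum of its service times, and $V_j=V(\omega_j)$. The number of visits has a geometrically decaying tail. By Minkowski's inequality, $\int V^p\,d\Pi<\infty$ whenever every $\nu_k$ has a finite moment of order $p\ge1$.

For $j=(l,i)$, let $\mathcal H_j$ be generated by $u_l(1),\dots,u_l(i)$, by $\omega_{l,1},\dots,\omega_{l,i-1}$, and by all the data of the other arrival streams. Then $U_j$ and the evolution of the queue on $[0,U_j)$ are $\mathcal H_j$-measurable. The pair $(\omega_j,u_l(i+1))$ is independent of $\mathcal H_j$.

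\subsection{Queueing equations}

Let $N(t)$ be the number of jobs present. The cumulative service and the idle time are
\[
S(t)=\int_0^t\frac{1_{\{N(s)>0\}}}{N(s)}\,ds,\qquad I(t)=\int_0^t1_{\{N(s)=0\}}\,ds ,
\]
with the convention $0/0=0$. Job $j$ is present at time $t\ge U_j$ exactly when $S(t)-S(U_j)<V_j$. The state descriptor $\mu_k(t)$ has a unit atom at the residual time of the current service of each class $k$ job. The workload, future visits included, is
\[
W(t)=\sum_{U_j\le t}\big(V_j-S(t)+S(U_j)\big)^+ .
\]
It satisfies $W=X+I=\Phi(X)$, where $X(t)=\sum_{U_j\le t}V_j-t$.

\subsection{Invariant states}

We normalize the data by $\int V\,d\Pi=\sum_k\lambda_k\beta_k=1$, so that $\rho$ is the traffic intensity. Define
\begin{equation}\label{eq:pi}
\pi_k((x,\infty))=\lambda_k\int(y-x)^+\,\nu_k(dy),\qquad m=\frac12\int V^2\,d\Pi,\qquad \Delta^\nu w=\frac wm\,\pi .
\end{equation}
The masses of $\pi_1,\dots,\pi_K$ add up to one. The map $\Delta^\nu$ is the lifting map of \cite{GBE}, and $\{\Delta^\nu w:w\ge0\}$ is the invariant manifold.

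\section{Heavy traffic Results}\label{sec:results}

\subsection{Scaling}

Fix $\sigma\in\mathbb R$ and $T>0$. The $r$th system has traffic intensity $\rho=1-\sigma/r$, and its other data do not depend on $r$. We set
\[
\widehat\mu^r(t)=\frac{\mu^r(r^2t)}r,\qquad \widehat N^r(t)=\frac{N^r(r^2t)}r,\qquad \widehat W^r(t)=\frac{W^r(r^2t)}r .
\]

\subsection{Heavy traffic conditions}

Throughout the paper we assume that, for some $p>2$,
\begin{gather}
\int x^p\,\nu_k(dx)<\infty\quad\text{for all }k\in\mathcal K,\label{A1}\\
\EE\,u_l(1)^n<\infty\quad\text{for all }l\in\mathcal A\text{ and }n\ge1,\label{A2}\\
\Gamma:=\sum_{l\in\mathcal A}\alpha_l\Big(\mathrm{Var}(V_{l,1})+\alpha_l^2a_l(\EE V_{l,1})^2\Big)>0.\label{A3}
\end{gather}
Let $W^*$ be a reflected Brownian motion started at $0$, with drift $-\sigma$ and variance $\Gamma$. The functional central limit theorem gives $\widehat W^r\Rightarrow W^*$.

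For two of the lower bounds we assume that the service times have \emph{tail index} $q\in(2,\infty)$, meaning that
\begin{equation}\label{A4}
\max_{k\in\mathcal K}\nu_k((x,\infty))=x^{-q+o(1)}\quad\text{as }x\to\infty .
\end{equation}
Then \eqref{A1} holds for every $p<q$. Since every class is visited with positive probability, we also have $\Pi(V>x)=x^{-q+o(1)}$.

\subsection{Main Results}

\begin{definition}
A coupling is a construction of the $r$th system and of a copy of $W^*$ on one probability space. The three errors are
\[
\eman=\sup_{t\le T}\inf_{w\ge0}|\widehat\mu^r(t)-\Delta^\nu w|,\quad
\erbm=\|\widehat\mu^r-\Delta^\nu W^*\|_T,\quad
\ework=\|\widehat\mu^r-\Delta^\nu\widehat W^r\|_T .
\]
\end{definition}

Only $\erbm$ depends on the coupling. Both $\erbm$ and $\ework$ are at least $\eman$. Moreover, $\|\widehat N^r-W^*/m\|_T\le K\erbm$ and $\|\widehat N^r-\widehat W^r/m\|_T\le K\ework$.

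\begin{theorem}[Upper bounds]\label{thm:upper}
Consider the sequence of initially empty MPS queues defined above, satisfying \eqref{A1}--\eqref{A3}, and let $\varepsilon>0$.
\begin{itemize}
\item[(i)] $\eman=O_P\big(\sqrt{\log r/r}\,\big)$.
\item[(ii)] There are couplings for which $\erbm=O_P\big(\sqrt{\log r/r}+r^{-\frac{p-2}{p-1}+\varepsilon}\big)$.
\item[(iii)] $\ework=O_P\big(\sqrt{\log r/r}+r^{-\frac{p-2}{p}+\varepsilon}\big)$.
\end{itemize}
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Under the same assumptions, take any sequence of couplings and let $\varepsilon>0$.
\begin{itemize}
\item[(i)] If $\nu_k$ is not a point mass for some $k\in\mathcal A$, then
\[
\lim_{\eta\downarrow0}\,\limsup_{r\to\infty}\,\PP\big(\eman\le\eta\sqrt{\log r/r}\,\big)=0 .
\]
\item[(ii)] If \eqref{A4} holds and the arrival streams are Poisson, then w.h.p.
\[
\|\widehat N^r-W^*/m\|_T\ge r^{-\frac{q-2}{q-1}-\varepsilon}.
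\]
\item[(iii)] If \eqref{A4} holds, then w.h.p.\ both $\|\widehat N^r-\widehat W^r/m\|_T$ and $\|\widehat W^r-W^*\|_T$ are at least $r^{-\frac{q-2}{q}-\varepsilon}$.
\end{itemize}
\end{theorem}

For $2<q<4$, Theorems \ref{thm:upper}(ii) and \ref{thm:lower}(iii) show that the state descriptor can be approximated more accurately than the workload, by a power of $r$. In this range, an argument that first replaces $\widehat\mu^r$ by $\Delta^\nu\widehat W^r$ cannot give the right rate.

As an example, let class 1 have Poisson arrivals with $\alpha_1=3/11$ and exponential services of mean one. After a class 1 service, a job leaves or moves to class 2 with equal probabilities. Class 2 has $\nu_2((x,\infty))=x^{-5/2}$ for $x\ge1$ and sends every job back to class 1. Up to factors $r^{o(1)}$, the error $\eman$, the best $\erbm$ and the error $\ework$ are then $r^{-1/2}$, $r^{-1/3}$ and $r^{-1/5}$ respectively.

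\begin{remark}
Theorem \ref{thm:lower}(ii) shows that the exponent in Theorem \ref{thm:upper}(ii) is the best one valid under \eqref{A1}--\eqref{A3}. We do not determine whether particular non-Poisson arrival streams allow a better exponent when $q<3$.
\end{remark}

\section{Proof of the main results}\label{sec:proofs}

We work with the unscaled $r$th system, omit the superscript $r$, and put $R=r^2T$.

\subsection{Collapse onto the workload of the small jobs}

Given $L\ge1$, call job $j$ \emph{small} if $V_j\le L$ and \emph{large} otherwise. Let $W_L$ be the part of the workload carried by small jobs, and let
\[
X_L(t)=\sum_{U_j\le t}V_j1_{\{V_j\le L\}}-t .
\]
Write $A_j(t)$ for the service received by job $j$ up to time $t$, and $A=\sum_{j\text{ large}}A_j$. Then $W_L=X_L+A+I\ge0$, and $I$ increases only when $W_L=0$. Hence
\begin{equation}\label{eq:WL}
W_L=\Phi(X_L+A).
\end{equation}
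Define
\[
m_L=\frac12\int_{\{V\le L\}}V^2\,d\Pi,\qquad v_L=1+\int_{\{V\le L\}}V^3\,d\Pi,\qquad \zeta_L=\int_{\{V>L\}}V\,d\Pi .
\]
By \eqref{A1},
\begin{equation}\label{eq:trunc}
0\le m-m_L\le CL^{2-p},\qquad v_L\le CL^{(3-p)^+}\le CL,\qquad \zeta_L\le CL^{1-p}.
\end{equation}
Finally, let $\Nup(t)=1\vee\sup_{s\le t}N(s)$. The next theorem is proved in Appendix \ref{app}.

\begin{theorem}\label{thm:ssc}
Assume \eqref{A1}--\eqref{A3}. Let $\varepsilon>0$ and let $L=L(r)\in[1,r]$ be deterministic. With probability at least $1-r^{-10}$, for all $t\le R$,
\[
|\mu(t)-N(t)\pi|\le\mathcal E_1(t)\qquad\text{and}\qquad|W_L(t)-m_LN(t)|\le\mathcal E_L(t),
\]
where $\mathcal E_L(t)=C\sqrt{v_L\Nup(t)\log r}+Lr^\varepsilon\big(1+\Nup(t)/r\big)$.
\end{theorem}

\begin{proposition}\label{prop:ssc}
We have $\Nup(R)=O_P(r)$ and
\begin{equation}\label{eq:man}
\|\mu-N\pi\|_R=O_P\big(\sqrt{r\log r}\,\big).
\end{equation}
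If $L=r^\ell$ with $1/(p-1)\le\ell<1$, then for every $\varepsilon>0$,
\begin{equation}\label{eq:small}
\|mN-W_L\|_R=O_P\big(\sqrt{r\log r}+Lr^\varepsilon\big).
\end{equation}
\end{proposition}

\begin{proof}
Apply Theorem \ref{thm:ssc} with $\varepsilon=1/2$ and a constant $L$ such that $m_L>0$. W.h.p.,
\[
m_L(\Nup(R)-1)\le\|W\|_R+\mathcal E_L(R).
\]
Since $\|W\|_R=O_P(r)$, this forces $\Nup(R)=O_P(r)$, and \eqref{eq:man} follows.

Now let $L=r^\ell$, so that $r\le L^{p-1}$. By \eqref{eq:trunc}, $rv_L\le C(r+L^2)$ and $r(m-m_L)\le CL$. A second application of Theorem \ref{thm:ssc} gives \eqref{eq:small}.
\end{proof}

\subsection{Hiding the large jobs}\label{sec:hide}

The aim of this section is to couple $W_L$ with a reflected Brownian motion (Proposition \ref{prop:couple}). Fix $\gamma\in[1/2,1)$ with $\gamma>1/(p-1)$, and put $d=r^\gamma\sqrt{\log r}$. Choose $\ell<\gamma$ so close to $\gamma$ that
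\begin{equation}\label{eq:kappa}
\kappa:=\ell(p-1)-1>0\qquad\text{and}\qquad\ell+\kappa/4>\gamma ,
\end{equation}
and let $L=r^\ell$. By \eqref{eq:trunc} and \eqref{eq:small},
\begin{equation}\label{eq:d}
\zeta_L\le Cr^{-1-\kappa},\qquad\|mN-W_L\|_R=O_P(d).
\end{equation}
Let $\mathcal G$ be generated by the variables $V_j1_{\{V_j>L\}}$. It records the labels and sizes of the large jobs, but not their arrival times.

We use Sakhanenko's theorem \cite{Sak} (see also \cite{Zai}). For $n>2$, independent centered variables $\xi_i$ can be coupled with independent centered Gaussian variables $\xi_i'$ of the same variances so that
\[
\EE\max_k\Big|\sum_{i\le k}(\xi_i-\xi_i')\Big|^n\le C_n\sum_i\EE|\xi_i|^n ,
\]
where $C_n$ depends only on $n$.

\begin{lemma}\label{lem:input}
On an extension of the probability space there is a standard Brownian motion $B$, independent of $\mathcal G$, such that
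\[
\|X_L-X^\circ\|_R=O_P(d),\qquad\text{where }X^\circ(t)=\sqrt\Gamma\,B(t)-(\sigma/r+c_r)t
\]
and $c_r=O(r^{-1-\kappa})$ is deterministic.
\end{lemma}

\begin{proof}
Put $V_j'=V_j$ if $j$ is small. If $j=(l,i)$ is large, let $V_j'$ be an independent sample from $\Pi_l(V\in\cdot\mid V\le L)$. The $V_j'$ are i.i.d.\ within each stream. Together with the interarrival times, they are independent of $\mathcal G$. Replacing $V_j1_{\{V_j\le L\}}$ by $V_j'$ changes $X_L$ on $[0,R]$ by
\[
O_P(r^2\zeta_L/L)=O_P(r^{1-\kappa-\ell}),
\]
and $1-\kappa-\ell<1-\gamma\le\gamma$.

Let $s_l=\EE V'_{l,1}=\EE V_{l,1}+O(\zeta_L)$. The variables $\xi_{l,i}=V'_{l,i}-s_l\alpha_lu_l(i)$ are centered, and we denote their variance by $\varsigma_l^2$. By \eqref{A2}, uniformly in $t\le R$,
\[
\sum_{i\le E_l(t)}V'_{l,i}=\sum_{i\le E_l(t)}\xi_{l,i}+\rho\alpha_ls_lt+O_P(r^{1/4}).
\]
Define $c_r$ by $\rho\sum_l\alpha_ls_l-1=-\sigma/r-c_r$, so that $c_r=O(\zeta_L)$.

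Apply Sakhanenko's theorem to the first $\lceil2\alpha_lR\rceil$ variables of each stream, with auxiliary randomness independent of everything else. This gives independent Brownian motions $B_l$, jointly independent of $\mathcal G$, such that
\[
\sum_{i\le k}\xi_{l,i}=\varsigma_lB_l(k)+O_P(Lr^{2/n})
\]
uniformly in this range of $k$. For large $n$ the error is $O_P(d)$. Since $\sup_{t\le R}|E_l(t)-\alpha_lt|=O_P(r)$, we may replace $B_l(E_l(t))$ by $B_l(\alpha_lt)$ at a cost $O_P(\sqrt{r\log r})$. Finally, $\sum_l\varsigma_lB_l(\alpha_lt)$ is a Brownian motion with variance $\Gamma+O(L^{2-p})$. Rescaling it to variance $\Gamma$ costs $O_P(rL^{2-p})=O_P(L)$.
\end{proof}

Let $\mathcal J$ be the set of large jobs that arrive by time $R$. For $j=(l,i)$, define a level, a deterministic substitute for the arrival time, and a time window:
\[
z_j=d+W_L(U_j-),\qquad t_j=\frac{i}{\rho\alpha_l}+r\log r,\qquad J_j=\Big[U_j,\,U_j+\frac{4V_jz_j}m\Big]\cap[0,R].
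\]
The next lemma says that every large job meets a queue much longer than its own size.

\begin{lemma}\label{lem:large}
The following statements hold w.h.p.
\begin{itemize}
\item[(a)] $\sum_{j\in\mathcal J}V_j/z_j\le r^{-\kappa/2}$.
\item[(b)] $U_j\le t_j\le U_j+2r\log r$ whenever $U_j\wedge t_j\le R$.
\item[(c)] At each time $t\le R$, at most $\log r$ large jobs are present, and $t$ lies in at most $\log r$ of the windows $J_j$, $j\in\mathcal J$.
\item[(d)] For each $j\in\mathcal J$, both $W_L/z_j$ and $mN/z_j$ stay in $[2/3,3/2]$ on $J_j$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:WL} and Lemma \ref{lem:input}, $W_L\ge\Phi(X_L)\ge\Phi(X^\circ)-O_P(d)$ on $[0,R]$. Hence
\[
\frac1{z_j}\le\frac{O_P(1)}{d+\Phi(X^\circ)(U_j)}\qquad\text{uniformly over }U_j\le R.
\]
For $t\le R+1$, the variable $\Phi(X^\circ)(t)$ has the law of $\sup_{s\le t}X^\circ(s)$. Its density is at most $C/\sqrt t$, because the drift is $O(1/r)$. Therefore
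\[
\EE\sum_{1\le n\le R+1}\frac1{d+\Phi(X^\circ)(n)}\le Cr\log r .
\]
W.h.p., each unit interval in $[0,R]$ contains at most $r^{\kappa/8}$ arrivals (Lemma \ref{lem:good}), and $\Phi(X^\circ)$ oscillates by at most $d/2$ on each unit interval in $[0,R+1]$. Thus $\sum_{U_j\le R}1/z_j\le r^{1+\kappa/4}$ w.h.p., where the sum is over all jobs.

Fix $l\in\mathcal A$, and keep only the indices $i$ with $\sum_{i'\le i}1/z_{l,i'}\le r^{1+\kappa/4}$. This condition and $z_{l,i}$ are $\mathcal H_{l,i}$-measurable, while $V_{l,i}$ is independent of $\mathcal H_{l,i}$. So the sum of $V_{l,i}1_{\{V_{l,i}>L\}}/z_{l,i}$ over these indices has mean at most $C\zeta_Lr^{1+\kappa/4}\le Cr^{-3\kappa/4}$. Markov's inequality proves (a).

From (a), $V_j>L$ and \eqref{eq:kappa}, we obtain, uniformly in $j\in\mathcal J$,
\begin{equation}\label{eq:sep}
V_j\le r^{-\kappa/2}z_j,\qquad d\log r=o(z_j),\qquad r\log r=o(V_jz_j).
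\end{equation}

(b) This follows from $\max_{i\le Cr^2}|U_{l,i}-i/(\rho\alpha_l)|=O_P(r)$.

(c) W.h.p., $\Nup(R)\le r\log r$ and $4z_j/m\le r\log r$ for all $j\in\mathcal J$. By (b), both $J_j$ and the sojourn of $j$ in $[0,R]$ are then contained in
\[
[t_j-2r\log r,\;t_j+V_jr\log r].
\]
The number of large jobs for which this interval meets a given unit interval is a sum of independent indicators. Its mean is at most $C\zeta_Lr\log r\le1$, so it exceeds $\log r$ with probability at most $1/\lfloor\log r\rfloor!$. A union bound proves (c).

(d) By Lemma \ref{lem:input} and the Brownian modulus of continuity, the oscillation of $X_L$ on $J_j$, including any jump at $U_j$, is at most
\[
C\sqrt{V_jz_j\log r}+CV_jz_j/r+O_P(d).
\]
This is $o(z_j)$ w.h.p., uniformly in $j$, by \eqref{eq:sep} and $z_j\le Cr\log r$.

Suppose that $|W_L-z_j|$ reaches $z_j/4$ for the first time at some point of $J_j$. Before that point, $N\ge z_j/(2m)$ by \eqref{eq:d}. By (c), $A$ has then increased by at most $8V_j\log r=o(z_j)$ since time $U_j$. As $|W_L(U_j-)-z_j|=d$, this contradicts \eqref{eq:WL}. The bound on $mN$ follows from \eqref{eq:d}.
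\end{proof}

\begin{proposition}\label{prop:couple}
There are couplings for which $\sup_{t\le R}|W_L(t)-rW^*(t/r^2)|=O_P(d)$.
\end{proposition}

\begin{proof}
The process $B$ need not be a Brownian motion in a filtration to which $A$ is adapted. We therefore first replace $A$ by a functional of $\mathcal G$ and of the past of $B$.

\paragraph*{Part 1: An adapted substitute.}
Define $Y$ on $[0,R]$ by
\[
Y=\Phi(X^\circ+\widetilde A),\qquad\widetilde A=\sum_{j\text{ large}}\widetilde A_j,\qquad\widetilde A_j(t)=V_j\wedge\int_{t_j\wedge t}^t\frac{m\,ds}{Y(s)\vee1}.
\]
Only finitely many $j$ have $t_j\le R$, and all the maps involved are Lipschitz. Picard iteration gives a unique continuous solution, adapted to $\mathcal G\vee\sigma(B(s):s\le t)$. In this filtration $B$ is a Brownian motion.

Let $\tau=R\wedge\inf\{t:|Y(t)-W_L(t)|>d\log r\}$. We work on the event of Lemma \ref{lem:large}, intersected with $\{\|mN-W_L\|_R\le d\log r\}$. By (b), only jobs in $\mathcal J$ contribute to $\widetilde A$. For $j\in\mathcal J$, on $J_j\cap[0,\tau)$ we have
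\[
z_j/2\le Y\le2z_j\qquad\text{and}\qquad|Y-mN|\le2d\log r .
\]
If $U_j+4V_jz_j/m\le\tau$, then both $A_j$ and $\widetilde A_j$ have reached $V_j$ by the end of $J_j$, by (b), (d) and \eqref{eq:sep}. In every case, the difference between them on $[0,\tau]$ comes from the delay $t_j-U_j$ and from the difference between the rates $1/N$ and $m/Y$ on $J_j$. Thus
\[
\|A_j-\widetilde A_j\|_\tau\le\frac{Cr\log r}{z_j}+CV_jz_j\frac{d\log r}{z_j^2}\le C\,\frac{V_j}{z_j}\Big(\frac rL+d\Big)\log r .
\]
By (a) and \eqref{eq:kappa}, the sum over $j$ is at most $Cr^{-\kappa/2}(r^{1-\ell}+d)\log r=o(d)$. Hence
\[
\|Y-W_L\|_\tau\le2\|X_L-X^\circ\|_R+o(d).
\]
The right side is w.h.p.\ less than $d\log r$. Right continuity then forces $\tau=R$, and so $\|Y-W_L\|_R=O_P(d)$.

\paragraph*{Part 2: Removing the drift.}
Write
\[
X^\circ(t)+\widetilde A(t)=\sqrt\Gamma\,\widetilde B(t)-\frac{\sigma t}r,\qquad\widetilde B(t)=B(t)+\int_0^tb(s)\,ds,\qquad b=\frac{\widetilde A'-c_r}{\sqrt\Gamma},
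\]
where $\widetilde A'$ is the derivative of $\widetilde A$. By Part 1, w.h.p.\ each $\widetilde A_j'$ vanishes outside $J_j$, is at most $2m/z_j$, and has integral at most $V_j$. Using (c) and (a),
\[
\int_0^R(\widetilde A')^2\,ds\le\log r\sum_{j\in\mathcal J}\frac{2mV_j}{z_j}\le Cr^{-\kappa/2}\log r .
\]
Since also $c_r^2R\to0$, we have $\int_0^Rb^2\,ds\to0$ in probability.

Fix $\delta>0$ and switch $b$ off when its squared integral reaches $\delta$. W.h.p.\ this changes nothing. By Girsanov's theorem, the modified $\widetilde B$ is a Brownian motion under a measure whose density $D$ satisfies $\EE(D-1)^2\le e^\delta-1$. As $\delta$ is arbitrary, the total variation distance between the law of $\widetilde B$ on $[0,R]$ and Wiener measure tends to zero.

On a further extension, there is therefore a Brownian motion $B^*$ that equals $\widetilde B$ on $[0,R]$ w.h.p. Reflecting $\sqrt\Gamma B^*(t)-\sigma t/r$ and applying the diffusion scaling gives a copy of $W^*$ with $rW^*(\cdot/r^2)=Y$ w.h.p.
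\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Part (i) follows from \eqref{eq:man}, since $N\pi=\Delta^\nu(mN)$.

For (ii), combine \eqref{eq:man}, \eqref{eq:d} and Proposition \ref{prop:couple} to get $\erbm=O_P(r^{\gamma-1}\sqrt{\log r})$. Take $\gamma=1/2$ if $p>3$, and $\gamma$ slightly above $1/(p-1)$ otherwise.

For (iii), we may assume that $\ell=2/p+\varepsilon/2$ is less than $1$. Note that $\ell>1/(p-1)$. With $L=r^\ell$ we have $r^2\Pi(V>L)\to0$, so $W=W_L$ on $[0,R]$ w.h.p. Now use \eqref{eq:man} and \eqref{eq:small}, the latter with $\varepsilon/2$ in place of $\varepsilon$. \qed

\subsection{Oscillating busy periods}\label{sec:osc}

In this section the arrivals are Poisson and \eqref{A4} holds. We exhibit a pattern that occurs w.h.p.\ in the queue length but not in any path close to the limit. The parameters of Section \ref{sec:hide} are chosen afresh.

Fix $0<\gamma<1/(q-1)$ and put $z=r^\gamma$. Choose $p\in(2,q)$ and $\ell\in(2/p,1)$, and let $L=z^\ell$. Then choose $\delta>0$ so small that
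\begin{equation}\label{eq:delta}
\ell p\ge2+2\delta,\qquad\gamma(2+\delta)<2,\qquad\gamma\big(q(1+2\delta)-1+2\delta\big)<1 .
\end{equation}
By \eqref{A1}, \eqref{eq:trunc} and $z=o(r)$,
\begin{equation}\label{eq:rare}
z^2\,\Pi(V>L)\le Cz^{-2\delta},\qquad\rho(1-\zeta_L)-1=o(1/z).
\end{equation}
Let $n=\lfloor\delta\log z/(2\log9)\rfloor$. Since $n$ is of order $\log r$, we can fix a constant $H>6$ such that
\begin{equation}\label{eq:H}
9^{-n}\ge z^{-\delta/2}\qquad\text{and}\qquad r\Big(\frac4{H-2}\Big)^{n-1}\longrightarrow0 .
\end{equation}

\begin{definition}
A path oscillates on an interval if, on that interval, it stays at or above $z/(2H)$ and makes $n$ successive passages from $[0,3z]$ to $[(H-1)z,\infty)$.
\end{definition}

\begin{lemma}\label{lem:rbm}
Let $Y(t)=rW^*(t/r^2)$. W.h.p., no path $y$ with $\|y-Y\|_R\le z/\log r$ oscillates on a subinterval of $[0,R]$.
\end{lemma}

\begin{proof}
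If such a path exists, then $Y$ completes $n$ upcrossings of $[4z,(H-2)z]$ by time $R$ with no visit to $0$ between them. The law of $W^*$ on $[0,T]$ does not depend on $r$ and is equivalent to its law for $\sigma=0$. We may therefore assume $\sigma=0$.

By Doob's upcrossing inequality, the expected number of upcrossings completed by time $R$ is at most $Cr$. From level $4z$, the process reaches $(H-2)z$ before $0$ with probability $4/(H-2)$. Applying the strong Markov property at the end of each upcrossing bounds the probability in question by $Cr(4/(H-2))^{n-1}$. This tends to zero by \eqref{eq:H}.
\end{proof}

\begin{proposition}\label{prop:osc}
W.h.p., $mN$ oscillates on some subinterval of $[0,R]$.
\end{proposition}

\begin{proof}
Let $\mathcal F_t$ be generated by the arrival times and routes of the jobs that have arrived by time $t$. Constants may depend on $H$.

\paragraph*{Part 1: A large job arrives at level $z$.}
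Let $\tau$ be the arrival time of the first large job. Let $\Omega_1\in\mathcal F_\tau$ be the event that this job has size greater than $z^{1+2\delta}$ and that
\[
\tau\le2z^2,\qquad\|W_L\|_\tau\le2z,\qquad W_L(\tau)\ge z .
\]
Up to time $\tau$ we have $W_L=\Phi(X_L)$, and $X_L$ is independent of the Poisson stream of large jobs. By \eqref{eq:rare} and $L=o(z)$, the process $X_L(z^2\,\cdot)/z$ converges to a driftless Brownian motion with variance $2m$. So, with probability bounded away from zero, $\Phi(X_L)$ stays below $2z$ on $[0,2z^2]$ and above $z$ on $[z^2,2z^2]$. Considering $\tau\in[z^2,2z^2]$, we obtain
\begin{equation}\label{eq:Om1}
\PP(\Omega_1)\ge cz^2\,\Pi(V>z^{1+2\delta})=z^{2-q(1+2\delta)+o(1)}.
\end{equation}
In particular $\PP(\Omega_1)\ge1/r$, by \eqref{eq:delta}.

\paragraph*{Part 2: The logarithm of $W_L$ is almost a martingale.}
Work on $\Omega_1$. Let $\tau_1$ be the first exit time of $W_L$ from $(z/H,H^2z)$ after $\tau$. Let $\tau_2$ be the smallest of the following three times:
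\begin{itemize}
\item the arrival time of the second large job;
\item $\tau+z^{2+\delta}$;
\item $\inf\{t\ge\tau:|mN(t)-W_L(t)|>z/\log r\}$.
\end{itemize}
On $[\tau,\tau_1\wedge\tau_2)$ we have $N\ge cz$, so the first large job receives at most $Cz^{1+\delta}$ units of service. Exactly one large job is therefore present, and $W_L$ decreases at rate $1-1/N$ between its jumps.

Let $\phi(w)$ be $\log w$ or $w^2$. On this time interval, when $W_L=w$, the drift of $\phi(W_L)$ is
\[
\rho\int_{\{V\le L\}}\big(\phi(w+V)-\phi(w)\big)\,d\Pi-\Big(1-\frac1N\Big)\phi'(w)
=(m+o(1))\frac{\phi'(w)}w+(m+o(1))\phi''(w).
\]
Here we used Taylor's formula, $L=o(z)$, \eqref{eq:rare} and $mN=(1+o(1))w$. The $o(1)$ terms have deterministic bounds. The drift is thus $4m+o(1)$ for $w^2$ and $o(z^{-2})$ for $\log w$. By optional stopping, first for $w^2$ and then for $\log w$, any stopping times $\tau\le\tau'\le\tau''\le\tau_1\wedge\tau_2$ satisfy
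\begin{equation}\label{eq:mart}
\EE(\tau''-\tau'\mid\mathcal F_{\tau'})\le Cz^2,\qquad\EE(\log W_L(\tau'')\mid\mathcal F_{\tau'})=\log W_L(\tau')+o(1).
\end{equation}

We claim that
\begin{equation}\label{eq:tau2}
\PP(\tau_2\le\tau_1\mid\Omega_1)\le Cz^{-\delta}.
\end{equation}
The first of the three times defining $\tau_2$ contributes at most $Cz^{2+\delta}\Pi(V>L)\le Cz^{-\delta}$. The second contributes at most $Cz^{-\delta}$, by \eqref{eq:mart} and Markov's inequality.

For the third, note that $\tau_1\wedge\tau_2\le R$ by \eqref{eq:delta}, and that $W_L\le2H^2z$ on $[0,\tau_1\wedge\tau_2]$. Apply Theorem \ref{thm:ssc} with $\varepsilon$ so small that $Lr^\varepsilon\le z^{(1+\ell)/2}$. On its event, the second inequality of that theorem gives $\Nup(\tau_1\wedge\tau_2)\le Cz$, and then
\[
\|mN-W_L\|_{\tau_1\wedge\tau_2}\le Cz^{(1+\ell)/2}\sqrt{\log r}+CzL^{2-p}=o(z/\log r).
\]
By right continuity, the third time thus contributes at most $r^{-10}/\PP(\Omega_1)\le r^{-9}$. This proves \eqref{eq:tau2}.

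\paragraph*{Part 3: The oscillation.}
From time $\tau$ on, alternate between two kinds of stages.
\begin{itemize}
\item An up stage starts with $W_L\in[z,2z]$ and ends when $W_L$ leaves $(z/H,Hz)$. It fails if the exit is at the bottom.
\item A down stage starts with $W_L\in[Hz,Hz+L]$ and ends when $W_L$ leaves $(z,H^2z)$. It fails if the exit is at the top.
\end{itemize}
The procedure stops at the first failure or at time $\tau_2$. An interruption at $\tau_2$ is not itself counted as a failure. Every stage ends by time $\tau_1\wedge\tau_2$.

The process $\log_H(W_L/z)$ has no negative jumps, and its positive jumps are $o(1)$. In an up stage it starts at or above $0$, ends at or below $1+o(1)$, and ends at $-1$ on failure. In a down stage it starts at $1+o(1)$, ends at or above $0$, and ends at or above $2$ on failure. By \eqref{eq:mart}, each stage fails with conditional probability at most $\frac12+o(1)\le\frac23$.

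Given $\Omega_1$, there is therefore no failure among the first $2n$ stages with probability at least $9^{-n}$. By \eqref{eq:H} and \eqref{eq:tau2}, all $2n$ stages are completed without failure before $\tau_2$ with conditional probability at least
\[
z^{-\delta/2}-Cz^{-\delta}\ge z^{-\delta}.
\]
In that case $mN$ oscillates within a busy period that starts in $[0,2z^2]$.

\paragraph*{Part 4: Independent trials.}
The busy periods are i.i.d. Let $\mathsf p$ be the probability that $mN$ oscillates within a given one. The expected number of busy periods that start in $[0,2z^2]$ is
\[
\rho\sum_l\alpha_l\;\EE I(2z^2)\le Cz,
\]
by Doob's inequality for the centered version of $X$. Whether a busy period starts by time $2z^2$ is independent of its own course. Hence Part 3 gives $Cz\,\mathsf p\ge z^{-\delta}\PP(\Omega_1)$. By \eqref{eq:Om1} and \eqref{eq:delta}, $\mathsf p\ge r^{-1+\delta'}$ for some $\delta'>0$.

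Finally, $I(R)/r$ converges in law to an almost surely positive variable, and the idle periods are i.i.d.\ exponential with bounded mean. So w.h.p.\ the first $\lfloor r/\log r\rfloor$ busy periods are completed by time $R$. The probability that $mN$ oscillates in none of them is $(1-\mathsf p)^{\lfloor r/\log r\rfloor}\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph*{Proof of (i).}
Since $\nu_k$ is not a point mass, there are $0<x_0<x_1$ such that both $(x_0,x_1]$ and $(x_0+x_1,\infty)$ have positive $\nu_k$-measure. The linear functional
\[
D(\xi)=\xi_k((x_1,\infty))-\frac{\pi_k((x_1,\infty))}{\pi_k((0,\infty))}\,\xi_k((0,\infty))
\]
vanishes on the invariant manifold. Hence $|D(\mu(t))|\le2r\,\eman$ for $t\le R$.

Call a job \emph{marked} if it enters in class $k$ and its first service time lies in one of the two sets above. Let $\theta\in(0,1)$ be the conditional probability of the second set. Fix $\eta\in(0,1)$, put $s_n=n\eta r$, and let $M_n$ be the number of marked arrivals in the window $(s_{n-1},s_n]$. For suitable constants independent of $\eta$, w.h.p.\ $c\eta r\le M_n\le Cr$ for all windows in $[0,R]$. Define
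\[
\Omega_n'=\{S(s_n)-S(s_{n-1})\le x_0,\ \ c\eta r\le M_n\le Cr\}.
\]
Let $\mathcal G_n$ be generated by all arrival times, the routes of the jobs that have arrived by $s_{n-1}$, the set of marked jobs in the $n$th window, and the routes of the unmarked jobs in that window.

No marked job of the window can finish its first service before $S$ has increased by more than $x_0$. Until then, the number of jobs in each class evolves as if these services were infinite. It follows that $\Omega_n'\in\mathcal G_n$. On $\Omega_n'$, these marked jobs are all in class $k$ at time $s_n$, and a residual time exceeds $x_1$ exactly when the service time exceeds $x_0+x_1$. Given $\mathcal G_n$, the variable $D(\mu(s_n))$ is thus a constant plus a $\mathrm{Binomial}(M_n,\theta)$ variable.

By Stirling's formula, for small $c>0$ and large $M$, a $\mathrm{Binomial}(M,\theta)$ variable deviates from its mean by $c\sqrt{M\log M}$ in each given direction with probability at least $M^{-1/2}$. Therefore
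\[
\PP\Big(|D(\mu(s_n))|\ge c\sqrt{\eta r\log r}\;\Big|\;\mathcal G_n\Big)\ge cr^{-1/2}\qquad\text{on }\Omega_n' .
\]
The event on the left belongs to $\mathcal G_{n+1}$. So the probability that $\Omega_n'$ occurs for at least $r/2$ windows in $[0,R]$, while this event occurs for none, is at most $(1-cr^{-1/2})^{r/2}\to0$.

The condition on $S$ in $\Omega_n'$ holds if $N\ge\eta r/x_0$ throughout the window. It thus holds for at least $r/2$ windows if $\widehat N^r>\eta/x_0$ on a closed subinterval of $[0,T]$ of length $\eta$. By Theorem \ref{thm:upper}(ii), $\widehat N^r\Rightarrow W^*/m$. The probability that $W^*/m$ has such an interval tends to one as $\eta\downarrow0$. This proves (i).

\paragraph*{Proof of (ii).}
Lemma \ref{lem:rbm} concerns only the law of $W^*$, and Proposition \ref{prop:osc} only the law of the queue. Under any coupling, both conclusions therefore hold w.h.p., and then
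\[
\|m\widehat N^r-W^*\|_T>r^{\gamma-1}/\log r .
\]
Take $\gamma$ close to $1/(q-1)$.

\paragraph*{Proof of (iii).}
We may assume $\varepsilon<2/q$. Then $r^2\Pi(V>r^{2/q-\varepsilon/2})\to\infty$, so w.h.p.\ a job of size greater than $r^{2/q-\varepsilon/2}$ arrives by time $R$. At that instant $W$ jumps up by at least this amount. In contrast, $N$ increases by at most $K$, and $W^*$ is continuous. Dividing by $r$ gives both bounds. \qed

\appendix

\section{Proof of Theorem \ref{thm:ssc}}\label{app}

We first control the arrivals and the idle time on the clock $S$. We then solve a renewal equation and use its solution to bound the error at one value of $S$. The last section makes the bound uniform. We may assume $\varepsilon<1$, and we put $G=r^{\varepsilon/3}$.

\subsection{Preliminary estimates}

\begin{lemma}\label{lem:good}
There is an event $\Omega_0$, of probability at least $1-r^{-11}$, on which the following hold.
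\begin{itemize}
\item[(a)] $u_l(i)\le G$ for all $l\in\mathcal A$ and $i\le r^3$.
\item[(b)] Each interval $J\subset[0,R]$ contains at most $C(|J|+G)$ exogenous arrivals. In particular $\Nup(R)\le Cr^2$.
\item[(c)] Let $t\le R$ and let $J$ be an interval with $|J|\le1$. The time interval $\{s\le t:S(s)\in J\}$ contains at most $CG^2$ units of idle time. Its length and its number of exogenous arrivals are at most $C(|J|\Nup(t)+G^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{A2} and a union bound. Choose $\eta>0$ with $\Pi_l(V>\eta)>0$ for all $l\in\mathcal A$. By Chernoff's bound, outside an event of probability at most $Cr^3e^{-cG}$, every block of $\lceil G\rceil$ consecutive indices $i\le r^3$ satisfies $\sum u_l(i)\ge G/(2\alpha_l)$ and contains a job of size greater than $\eta$. The first property gives (b).

By the second property and (a), a job of size greater than $\eta$ arrives in every subinterval of $[0,R]$ of length $4G^2$. If the system is empty at two times $s$ and $s'\ge s+4G^2$, such a job was fully served in between, so $S(s')-S(s)>\eta$. Covering $J$ by $\lceil1/\eta\rceil$ intervals of length $\eta$ bounds the idle time. The busy time is at most $|J|\Nup(t)$, and (b) then bounds the number of arrivals.
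\end{proof}

For a function $\phi$ on $\mathbb R_+$, put
\[
[\phi]=\sum_{n\ge0}\,\sup_{n\le a<n+1}|\phi(a)|\le\|\phi\|_{L^1}+\TV(\phi).
\]
By Lemma \ref{lem:good}(c), on $\Omega_0$ and for $t\le R$,
\begin{gather}
\int_0^t|\phi(S(t)-S(s))|\,dI(s)\le CG^2[\phi],\label{eq:idle}\\
\int_0^t|\phi(S(t)-S(s))|\,ds+\sum_{U_j\le t}|\phi(S(t)-S(U_j))|\le C(\Nup(t)+G^2)[\phi].\label{eq:count}
\end{gather}

\subsection{The renewal equation}

Fix a constant $C_0$. A measurable function $\psi(a,\omega)$ of an attained service $a\ge0$ and a route $\omega$ is called \emph{$L$-admissible} if
\[
|\psi(a,\omega)|\le C_0\big(1+V1_{\{V\le L\}}\big)1_{\{a<V\}},\qquad\int\TV(\psi(\cdot,\omega))\,\Pi(d\omega)\le C_0,\qquad\int_0^\infty\bar\psi(a)\,da=0,
\]
where $\bar\psi(a)=\int\psi(a,\omega)\,\Pi(d\omega)$. The constants below are uniform over such $\psi$ and over $L\in[1,r]$. The function $f(a)=\Pi(V>a)$ is a probability density with mean $m$.

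\begin{lemma}\label{lem:renewal}
Let $\psi$ be $L$-admissible. The equation $h=\bar\psi+f*h$ has a solution with $\|h\|_{L^\infty}\le C$ and $\|h\|_{L^1}\le Cv_L$. Moreover, the functions
\[
g(a,\omega)=\psi(a,\omega)+\int_{(a-V)^+}^ah(y)\,dy,\qquad g_l(a)=\int g(a,\omega)\,\Pi_l(d\omega)
\]
satisfy $\sum_l\alpha_lg_l=h$ and
\begin{equation}\label{eq:g}
\sup|g|+\TV(g_l)+[h]\le CL,\qquad\Big[\int g(\cdot,\omega)^2\,\Pi(d\omega)\Big]\le Cv_L .
\end{equation}
\end{lemma}

\begin{proof}
Write $\mathcal L$ for the Laplace transform. We use the Paley--Wiener theorem \cite[Chapter 2, Theorem 4.1]{GLS}: if $w\in L^1(\mathbb R_+)$ and $1+\mathcal Lw$ has no zero in the closed right half-plane, then $(1+\mathcal Lw)^{-1}=1+\mathcal Lw_1$ for some $w_1\in L^1(\mathbb R_+)$.

Take $w(a)=\int_a^\infty f(y)\,dy-f(a)$. Then $1+\mathcal Lw(0)=m$, and
\[
1+\mathcal Lw(s)=(1+1/s)(1-\mathcal Lf(s))\qquad(s\ne0,\ \mathrm{Re}\,s\ge0).
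\]
This does not vanish, because $|\mathcal Lf(s)|<1$ for a probability density. Let $w_1$ be given by the theorem. It depends only on $\Pi$.

Put $\Psi(a)=\int_0^a\bar\psi=-\int_a^\infty\bar\psi$. Admissibility gives
\[
\|\bar\psi\|_{L^\infty}+\|\bar\psi\|_{L^1}+\|\Psi\|_{L^\infty}\le C,\qquad\|\Psi\|_{L^1}\le\int_0^\infty a|\bar\psi(a)|\,da\le Cv_L .
\]
So $h=(\bar\psi+\Psi)+w_1*(\bar\psi+\Psi)$ has the stated norms. Its transform is $\mathcal L\bar\psi/(1-\mathcal Lf)$. Hence it solves the equation almost everywhere, and everywhere after a change on a null set. By Fubini's theorem, $\sum_l\alpha_lg_l=\bar\psi+f*h=h$.

As a function of $a$, the integral in the definition of $g$ is bounded by $\|h\|_{L^1}$ and has variation at most $2\|h\|_{L^1}$. With $v_L\le CL$ and $h=\sum_l\alpha_lg_l$, this gives the first bound in \eqref{eq:g}. For the second, we have
\[
[\psi(\cdot,\omega)^2]\le C(1+V^21_{\{V\le L\}})(V+1)
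\]
and
\[
\sum_{n\ge0}\,\sup_{n\le a<n+1}\Big(\int_{(a-V)^+}^a|h|\Big)^2\le V\|h\|_{L^\infty}\sum_{n\ge0}\int_{(n-V)^+}^{n+1}|h|\le CV(V+2)v_L .
\]
Both right sides have $\Pi$-integral at most $Cv_L$.
\end{proof}

\subsection{The estimate at a fixed value of the cumulative service}

For $u\ge0$, let $t(u)=\sup\{t:S(t)\le u\}$. When $t(u)$ is finite, $S(t(u))=u$, and $U_j\le t(u)$ is equivalent to $S(U_j)\le u$. Put
\[
\mathcal E_L'(t)=\sqrt{v_L\Nup(t)\log r}+LG^2\big(1+\Nup(t)/r\big).
\]

\begin{lemma}\label{lem:fixed}
Fix $u\ge0$ and an $L$-admissible $\psi$. On $\Omega_0\cap\{t(u)\le R\}$, outside an event of probability at most $r^{-30}$,
\[
\Big|\sum_{U_j\le t(u)}\psi(u-S(U_j),\omega_j)\Big|\le C\mathcal E_L'(t(u)).
\]
\end{lemma}

\begin{proof}
Write $t=t(u)$ and $y_j=u-S(U_j)$. The substitution $y=u-S(s)$ shows that
\[
\int_{(y_j-V_j)^+}^{y_j}h(y)\,dy=\int_0^th(u-S(s))\,\frac{1_{\{j\text{ is present at }s\}}}{N(s)}\,ds .
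\]
Summing over the jobs, we obtain the identity
\begin{equation}\label{eq:identity}
\sum_{U_j\le t}\psi(y_j,\omega_j)=\sum_{U_j\le t}g(y_j,\omega_j)-\int_0^th(u-S(s))\,ds+\int_0^th(u-S(s))\,dI(s).
\end{equation}
By \eqref{eq:idle} and \eqref{eq:g}, the last term is $O(LG^2)$. By \eqref{eq:count}, multiplying the middle term by $\rho$ changes it by at most $CL(\Nup(t)+G^2)/r$.

Extend $g$ and $g_l$ by zero to $a<0$, and set $F_l(s)=g_l(u-S(s))$. This function vanishes for $s>t$. Since $h=\sum_l\alpha_lg_l$, it remains to bound, for each $l\in\mathcal A$,
\begin{equation}\label{eq:stream}
\sum_{i\ge1}g(y_{l,i},\omega_{l,i})-\rho\alpha_l\int_0^\infty F_l(s)\,ds .
\end{equation}
For $i\le r^3$, define
\[
\xi_i=g(y_{l,i},\omega_{l,i})-F_l(U_{l,i})\,\frac{u_l(i+1)\wedge G}{\EE(u_l(1)\wedge G)} .
\]
Because $u$ is deterministic, $y_{l,i}$ is $\mathcal H_{l,i}$-measurable. Thus $\xi_i$ is $\mathcal H_{l,i+1}$-measurable, and
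\[
\EE(\xi_i\mid\mathcal H_{l,i})=0,\qquad|\xi_i|\le CLG,\qquad\EE(\xi_i^2\mid\mathcal H_{l,i})\le C\int g(y_{l,i},\omega)^2\,\Pi(d\omega).
\]

On $\Omega_0\cap\{t\le R\}$, the truncation at $G$ has no effect on the numerator of any nonzero term. By \eqref{A2}, $1/\EE(u_l(1)\wedge G)=\alpha_l+O(r^{-3})$. Since $S$ is monotone, $F_l$ has supremum and variation at most $CL$. The Riemann sum $\sum_iF_l(U_{l,i})(U_{l,i+1}-U_{l,i})$ therefore differs from $\int F_l$ by at most $CLG$. It follows that \eqref{eq:stream} equals $\sum_i\xi_i+O(LG)$. On the same event, the conditional variances add up to at most $Cv_L(\Nup(t)+G^2)$, by \eqref{eq:count} and \eqref{eq:g}.

Freedman's inequality \cite{Fre} states that, for martingale differences bounded by $M$,
\[
\PP\Big(\Big|\sum_i\xi_i\Big|\ge x,\ \sum_i\EE(\xi_i^2\mid\mathcal H_{l,i})\le y\Big)\le2\exp\Big(-\frac{x^2}{2y+2Mx}\Big).
\]
Apply it once for each of the at most $Cr^2$ possible values of $\Nup(t)$. Outside an event of probability $r^{-30}/K$, we get
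\[
\Big|\sum_i\xi_i\Big|\le C\sqrt{v_L(\Nup(t)+G^2)\log r}+CLG\log r\le C\mathcal E_L'(t). \qedhere
\]
\end{proof}

\subsection{State space collapse proof}

Let $\phi_{k,x}(a,\omega)$ be the indicator that, after $a$ units of service, a job with route $\omega$ is in class $k$ with a residual service time greater than $x$. By \eqref{eq:pi},
\[
\iint\phi_{k,x}(a,\omega)\,da\,\Pi(d\omega)=\pi_k((x,\infty)).
\]
The variation of $\phi_{k,x}(\cdot,\omega)$ is at most twice the number of visits in $\omega$. Hence, for a suitable $C_0$, the functions
\[
\phi_{k,x}(a,\omega)-\pi_k((x,\infty))1_{\{a<V\}}\qquad\text{and}\qquad(V-a)^+1_{\{V\le L\}}-m_L1_{\{a<V\}}
\]
are $1$-admissible and $L$-admissible, respectively. Their sums over the jobs are $(\mu_k-N\pi_k)((x,\infty))$ and $W_L-m_LN$.

Let $\delta=r^{-3}$. Apply Lemma \ref{lem:fixed} to these functions for all $k$, all $u\in\delta\mathbb Z\cap[0,R]$ and all $x\in\delta\mathbb Z\cap[0,r^3+1]$. There are $O(r^{11})$ choices, so $\Omega_0$ and all the resulting bounds hold together with probability at least $1-r^{-10}$. We work on this event.

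Each $\pi_k$ has a bounded density and satisfies $\pi_k((x,\infty))\le C/x$. Also $N\le Cr^2$ on $[0,R]$. Monotonicity in $x$ therefore extends the bounds to all $x\ge0$. Thus, at each time $s=t(u)\le R$ with $u$ on the grid,
\begin{equation}\label{eq:grid}
|\mu(s)-N(s)\pi|\le C\mathcal E_1'(s),\qquad|W_L(s)-m_LN(s)|\le C\mathcal E_L'(s).
\end{equation}

Now let $t\le R$ be arbitrary. If $S(t)=0$, at most $K$ jobs are present and the assertion is immediate. Otherwise, since $S(t)\le R$, there is a grid point $u$ with $u<S(t)\le u+\delta$. Let $s=t(u)<t$. The interval $(s,t]$ contains at most one unit of busy time and, by Lemma \ref{lem:good}(c), at most $CG^2$ exogenous arrivals. Hence
\[
|W_L(t)-W_L(s)|\le CLG^2 .
\]
By \eqref{eq:grid}, the number of jobs present at $s$ that complete a service in $(s,t]$ is at most
\[
\sum_k\mu_k(s)((0,\delta])\le C\mathcal E_1'(s).
\]
Every other job present at $s$ keeps its class, and its residual time decreases by $S(t)-u\le\delta$. Consequently, for all $k$ and $x$,
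\[
|N(t)-N(s)|+\big|\mu_k(t)((x,\infty))-\mu_k(s)((x+S(t)-u,\infty))\big|\le C\mathcal E_1'(s).
\]
The quantity $\mathcal E_L'(t)$ is nondecreasing in $t$ and in $L$. So \eqref{eq:grid} holds at time $t$, with a larger constant. Since $CG^2\le r^\varepsilon$ for large $r$, Theorem \ref{thm:ssc} follows. \qed

\section*{Index of Notation}

\begin{tabular}{lp{11cm}}
$U_j$, $\omega_j$, $V_j$ & Arrival time, route and size of job $j$\\
$\Pi$ & Intensity measure of the routes at critical load\\
$N$, $\Nup$ & Number of jobs present and its running maximum (at least $1$)\\
$S$, $I$ & Cumulative service and idle time\\
$\pi$, $m$ & Invariant state of total mass one and its workload\\
$W_L$, $X_L$ & Workload and net input of the jobs of size at most $L$\\
$A$ & Service given to the jobs of size greater than $L$\\
$m_L$, $v_L$, $\zeta_L$ & Truncated moments of the size\\
$R$ & Unscaled time horizon $r^2T$\\
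$p$, $q$ & Order of a finite moment, and tail index, of the service times
\end{tabular}

\end{document}
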